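# Local convergence of Kohonen's algorithm to a global parametrisation of a closed manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alder, Togneri, Lai and Attikiouzel argued that if Kohonen's algorithm, run on a continuous $k$-dimensional grid with shrinking neighbourhoods, converges to a smooth non-constant map into the data manifold, then that map is locally 1–1. We show by example that this needs further hypotheses when $k\ge2$. We then prove convergence instead of assuming it, and obtain a limit which is a diffeomorphism onto the manifold. The data may have any smooth positive density on any closed connected submanifold of $\mathbb R^n$. We require a closed grid, an initial state near a smooth parametrisation, small gains and small, slowly shrinking neighbourhoods; the conclusion holds with probability close to one. The process follows a parabolic flow, which must either outlast the schedule or tend to a stable state. For uniform data and suitable schedules, a start near an isometry converges to an isometry.

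## 0. Introduction

To parametrise a manifold from sample points is to give each of its points an address in some standard space. Such a scheme is useful for smoothing and interpolation if every point has exactly one address and the correspondence is differentiable in both directions. An immersion provides only part of this, since it may miss some regions and cover others twice.

Kohonen's algorithm [1] seeks a parametrisation by letting the samples pull a grid towards them. Alder, Togneri, Lai and Attikiouzel [2] replaced the grid by a continuum, let the neighbourhoods shrink to zero, and stated that a smooth non-constant limit is almost surely an immersion. They assumed uniform data. They left open whether a limit exists, and did not claim that it is globally 1–1.

In this paper we give conditions under which the limit exists and is a diffeomorphism onto the manifold. There is no restriction on dimension, codimension or curvature, and the density need not be uniform. We also locate the limit, by showing that the process follows a parabolic system whose flat stationary form was derived formally by Ritter and Schulten [3].

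Our hypotheses are not those of [2]. The manifold and the grid are closed, the process starts near some parametrisation, the schedule is constrained, and there is an exponentially small probability of failure. Some change is unavoidable, as the example in Section 2 shows.

## 1. The algorithm and its theory: overview

Let the attractors $a_0,a_1,\dots$ be drawn independently, with density $\rho$, from a $k$-manifold $M\subset\mathbb R^n$. The grid is a compact Riemannian $k$-manifold $N$ with distance $d$, and a state is a smooth map $f_r:N\to\mathbb R^n$. The *winner* $s_r$ minimises $|f_r(s)-a_r|$, ties being broken by any measurable rule. The law of motion is

$$f_{r+1}(x)=f_r(x)+\varepsilon_r\,h\big(d(x,s_r)^2/\sigma_r^2\big)\,\big(a_r-f_r(x)\big).\tag{1}$$

Here $h:[0,\infty)\to[0,1]$ is smooth and non-increasing, with $h(0)>0$ and $h=0$ on $[1,\infty)$. The gains $\varepsilon_r\in(0,1)$ and radii $\sigma_r\downarrow0$ form the *schedule*. The collared rule of [2] is of this form, with $N$ a cube. For non-Euclidean grids see [4, 5].

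For finite one-dimensional grids there is a substantial theory of ordering and convergence, due to Cottrell and Fort [6], Benaïm, Fort and Pagès [7] and others. In higher dimensions, Fort and Pagès [8] constructed product equilibria and obtained partial results on their stability, and Sadeghi [9] proved convergence in distribution. These results concern a finite grid and a fixed neighbourhood function.

The closest work, apart from [2], is that of Ritter and Schulten. They derived a continuum equation for stationary states [3], and studied fluctuations and linear stability about flat equilibria [10]. That analysis does not prove convergence of the non-linear process; see the surveys [11, 12]. We know of no earlier proof that (1) converges to a diffeomorphism when $k\ge2$.

## 2. Features of the shrinking schedule

We read the proposition of [2] as a statement about the rule (1), which its axioms are introduced to describe. Its proof takes each step to preserve rank. This can fail, and since the gains may decrease as fast as we please, the damage can be permanent.

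**Example.** Let $k\ge2$, let $N$ be the unit cube with centre $o$, and let $M\subset\mathbb R^k$ be an open ball containing it, with uniform density. Fix $\varepsilon_0$ and radii with $\sigma_0\le1/2$. Choose $x_1=o+pe_1$, with $0<p<\sigma_0$, where $w(x)=\varepsilon_0h(|x-o|^2/\sigma_0^2)$ has gradient $-be_1$, $b>0$.

Let $f_0$ be a diffeomorphism of the cube which fixes $x_1$, is the identity outside a small ball about $x_1$, and has derivative $\mathrm{diag}(-\gamma,-1,1,\dots,1)$ there, with $0<\gamma<pb$. Such a map exists because this matrix has positive determinant. If $a_0=o$, then $df_1=(1-w)\,df_0-(f_0-o)\otimes\nabla w$. At $o$ this has positive determinant. At $x_1$ it is

$$\mathrm{diag}\big(pb-(1-w)\gamma,\ -(1-w),\ 1-w,\dots,1-w\big),$$

which has negative determinant. Both signs persist, uniformly, for $a_0$ in a small ball about $o$.

Now put $\varepsilon_r=\gamma'2^{-r}\sigma_r^r$ for $r\ge1$. Since

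$$\|f_{r+1}-f_r\|_{C^j}\le C_j\varepsilon_r\sigma_r^{-j}(1+\|f_r\|_{C^j}),$$

the process always converges in $C^\infty$. The limit maps into $M$ by convexity, because $f_0(x)$ retains positive weight. For small $\gamma'$ the limit keeps the two signs. So with positive probability it is neither an immersion nor locally 1–1, since the local degree of a locally 1–1 map on the open cube is constant.

A positive result must therefore look at the schedule. Two clocks are relevant:

$$\tau_r=\sum_{j<r}\varepsilon_j\sigma_j^k,\qquad t_r=\sum_{j<r}\varepsilon_j\sigma_j^{k+2}.$$

The grid approaches $M$ on the first clock and slides along $M$ on the second. We must control derivatives for an infinite time on the first clock, although the algorithm is not a gradient descent [13].

The key observation is that, for every $h$ as above, the highest derivatives dissipate a non-local elastic energy. It is the energy of bond-based peridynamics, whose coercivity is a non-local Korn inequality; see [14]. We prove the version we need. The removal of the noise follows the usual idea of stochastic approximation [15].

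## 3. An embedding theorem

From now on $M$ and $N$ are smooth, closed and connected, $k\ge1$, and $\rho$ is smooth and positive. Let $\pi$ be the nearest point projection onto $M$, let $\Pi(p)$ be the orthogonal projection onto $T_pM$, and put $\Pi^\perp=I-\Pi$. Fix an integer $m\ge k+10$, put $q=\lfloor m/2\rfloor$, and write $\|\cdot\|_j$ for the norm of the Sobolev space $H^j(N)$. Then $H^{m-2}\subset C^{q+2}$.

For a diffeomorphism $\psi:N\to M$, let $P_\psi=\rho(\psi)\det(d\psi^Td\psi)^{1/2}$ be the density of the winners. The *flow* is

$$\partial_t\psi=G(\psi):=\kappa\,\Pi(\psi)\big(P_\psi\Delta\psi+2\,d\psi(\nabla P_\psi)\big),\qquad \kappa=\frac1{2k}\int_{\mathbb R^k}|z|^2h(|z|^2)\,dz.\tag{2}$$

Maps near $\psi$ can be written $x\mapsto\psi(\exp_xu(x))$, with $u$ a vector field on $N$. In this coordinate the linearisation $L$ of (2) has principal part

$$\kappa P_\psi(\Delta u+2\nabla\operatorname{div}u).\tag{3}$$

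So (2) is a quasilinear parabolic system. It has a smooth solution for a short time from any smooth diffeomorphism [16, Ch. 15].

Call a smooth diffeomorphism $\psi_*$ *stable* if $G(\psi_*)=0$ and, for some $c>0$, $\langle Lu,u\rangle\le-c\|u\|_0^2$ whenever $u$ is $L^2$-orthogonal to the Killing fields of $N$. By symmetry, the same then holds throughout the compact set

$$\mathcal A=\{\psi_*\circ\gamma:\gamma\in\mathrm{Isom}(N)\}.$$

Call a schedule *$\delta$-admissible* if

$$\sigma_0\le\delta,\qquad \log\frac{\sigma_r}{\sigma_{r+1}}\le\delta\,\varepsilon_r\sigma_r^k,\qquad \Theta:=\sum_r\varepsilon_r^2\sigma_r^{-2m-12}\le\delta.$$

Since $\sigma_r\to0$, this forces $\tau_r\to\infty$. For example, fix $0<\beta<1/(2m+2k+20)$ and take

$$\sigma_r=(r+r_0)^{-\beta},\qquad\varepsilon_r=(r+r_0)^{p\beta-1},\qquad k+1\le p<k+4.\tag{4}$$

For large $r_0$ all these schedules are $\delta$-admissible, with $\Theta$ as small as we wish and $\sum\varepsilon_r\sigma_r^{k+4}<\infty$. We have $t_\infty=\infty$ exactly when $p\ge k+2$. Any prescribed finite value $t_\infty>0$ is attained by a suitable $p<k+2$ once $r_0$ is large.

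**Theorem.** *Let $\psi(t):N\to M$ be diffeomorphisms forming a smooth solution of (2). Suppose that either*

*(I) the solution is defined for $0\le t\le T<\infty$; or*

*(II) it is defined for all $t\ge0$ and converges in $C^\infty$ to a stable $\psi_*$.*

*For every $\eta>0$ there are $c,\delta>0$ with the following property. Take any $\delta$-admissible schedule, with $t_\infty\le T$ in case (I) and $t_\infty=\infty$ in case (II), and any smooth $f_0$ with*

$$\|f_0-\psi(0)\|_m\le\delta,\qquad\|f_0-\pi f_0\|_{m-1}\le\delta\sigma_0.\tag{5}$$

*Then, with probability at least $1-2\exp(-c/\Theta)$, every $f_r$ is an embedding and the following holds.*

*In case (I), $f_r$ converges in $H^{m-1}$ to a $C^{q+2}$ diffeomorphism of $N$ onto $M$, and $\|f_r-\psi(t_r)\|_{m-1}\le\eta$ for all $r$.*

*In case (II), the $H^{m-1}$ distance from $f_r$ to $\mathcal A$ tends to zero. If $\mathrm{Isom}(N)$ is finite or $\sum\varepsilon_r\sigma_r^{k+4}<\infty$, then $f_r$ converges in $H^{m-1}$ to a single element of $\mathcal A$.*

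**Proof.** Fix finitely many smooth vector fields spanning every tangent space of $N$, and let $X^\alpha$ denote a word of length $|\alpha|$ in them. We regard a vector field as a vector-valued function through its inner products with these fields. We use the standard Sobolev interpolation, product and composition estimates [16, Ch. 13]. In particular, $\|uv\|_j\le C(\|u\|_\infty\|v\|_j+\|u\|_j\|v\|_\infty)$, and for $j>k/2$ composition with a smooth function is Lipschitz on bounded subsets of $H^j$. We often use the fact that when at most $m$ derivatives fall on a product, at most one factor receives more than $q$ of them.

Let $\mathcal K$ consist of the $\psi(t)$, together with $\mathcal A$ in case (II). It is compact in $C^\infty$. For $f$ near $\mathcal K$ and a radius $\sigma$, put

$$\varphi=\pi f,\quad \nu=f-\varphi,\quad P=P_\varphi,\quad \Pi=\Pi(\varphi),\quad D=\|\nu\|_{m-1}+\sigma\|\nu\|_m.$$

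Fix $\delta_0$, depending on $\mathcal K$, so small that every $f$ within $\delta_0$ of $\mathcal K$ in $H^{m-1}$ is an embedding and $\varphi$ is a diffeomorphism, both uniformly bi-Lipschitz. We also take it small enough for the constructions of Steps 3 and 7, which need only $C^2$ closeness.

Let $\Lambda=(d\varphi^Td\varphi)^{-1}d\varphi^T$. For $|\alpha|=m$ write

$$X^\alpha\varphi=d\varphi(v_\alpha)+n_\alpha,\qquad v_\alpha=\Lambda X^\alpha\varphi,\qquad E(\varphi)=\sum_{|\alpha|=m}\|v_\alpha\|_0^2.$$

Differentiating $\Pi^\perp X\varphi=0$ a further $m-1$ times expresses $n_\alpha$ through derivatives of order at most $m-1$. Thus $\|n_\alpha\|_0$ is bounded in terms of $\|\varphi\|_{m-1}$, and $\|n_\alpha\|_1$ in terms of $\|\varphi\|_m$. Consequently there is a $C_0$ such that, for all $f$ within $\delta_0$ of $\mathcal K$,

$$E\le C_0\|\varphi\|_m^2,\qquad\|\varphi\|_m\le C_0(1+E)^{1/2}.$$

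Set

$$E_0=C_0\big(1+\max_{\mathcal K}\|\psi\|_m\big)^2,\qquad R=C_0(E_0+2)^{1/2}+3.$$

Let $\mathcal U$ be the set of those $f$ within $\delta_0$ of $\mathcal K$ in $H^{m-1}$ which satisfy $\|f\|_m\le R$. Constants $C,c>0$ may now depend on $\mathcal U$, but not on the schedule or on $f_0$. In Steps 1–4, $f\in\mathcal U$ and $\sigma$ is small.

*Step 1. Averaging operators.* Call a family of smooth functions $J_\sigma(x,y)$, supported in $d(x,y)\le\sigma$, a *kernel* if it has the following property. Applying any word in operators $X_x$ and $X_x+X_y$, formed from smooth vector fields and with $i$ operators of the first kind, gives $O(\sigma^{-k-i})$.

The function $H=\sigma^{-k}h(d^2/\sigma^2)$ is a symmetric kernel. Indeed, $d^2$ vanishes to second order on the diagonal, $X_x+X_y$ preserves the order of vanishing, and $X_x$ lowers it by at most one. If $J$ is a kernel, so are $\sigma X_xJ$ and $J^X=(X_x+X_y)J$. The latter is symmetric if $J$ is.

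Write $\tilde u(x,y)=u(y)-u(x)$ and

$$K_JQ(x)=\int J(x,y)Q(y)\,dy,\qquad B_J(u,Q)(x)=\int J(x,y)\,\tilde u(x,y)\,Q(y)\,dy.$$

We omit the subscript when $J=H$, and $B$ alone means $B(\varphi,P)$. The divergence theorem gives

$$X\int JW\,dy=\int\big(X_x+X_y+\operatorname{div}X(y)\big)(JW)\,dy\tag{6}$$

for any function $W(x,y)$. From (6), and from direct differentiation, we have

$$XB_J(u,Q)=B_J(Xu,Q)+B_J(u,\operatorname{div}(QX))+B_{J^X}(u,Q),\tag{7}$$

$$XB_J(u,Q)=B_{X_xJ}(u,Q)-(Xu)K_JQ.\tag{8}$$

We claim that

$$\|KQ\|_{j+i}\le C\sigma^{-i}\|Q\|_j,\qquad\|B(\varphi,Q)\|_{m-i}\le C\sigma^{i-1}\|Q\|_{m-2}\qquad(i=0,1,2),\tag{9}$$

$$\|B\|_{m-i}\le C\sigma^i,\qquad\|\Pi^\perp B\|_{m-i}\le C\sigma^{i+1}\qquad(i=0,1),\tag{10}$$

$$\|B\|_{C^q}\le C\sigma^2,\qquad\|\Pi B-\sigma^2G(\varphi)\|_\infty\le C\sigma^4.\tag{11}$$

We prove (9) and (10) for all kernels at once. The bound on $K_J$ follows from (6) and direct differentiation. Next, on $d\le\sigma$ we have

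$$|\tilde u|\le C\sigma\|u\|_{C^1},\qquad\sigma^{-k}\iint_{d\le\sigma}|\tilde u|^2\le C\sigma^2\|u\|_1^2.$$

Hence, after repeated use of (6), each factor $\tilde\varphi$ in $W$ contributes a factor $\sigma$. Taking $W=\tilde\varphi\,Q(y)$ and $W=\tilde\varphi\,P(y)$ gives $\|B_J(\varphi,Q)\|_{m-2}\le C\sigma\|Q\|_{m-2}$ and $\|B_J(\varphi,P)\|_{m-1}\le C\sigma$.

Taylor's formula for $\pi$ shows that $\Pi^\perp(\varphi(x))\tilde\varphi$ is a quadratic form in $\tilde\varphi$, with coefficients smooth in $(\varphi(x),\varphi(y))$. This gives $\|\Pi^\perp B_J(\varphi,P)\|_{m-1}\le C\sigma^2$. By (8), each further derivative costs a factor $\sigma^{-1}$; for the normal part we use $\Pi^\perp X\varphi=0$ and $\|(X\Pi^\perp)B_J(\varphi,P)\|_{m-1}\le C\sigma$. This proves (9) and (10).

If $J$ is symmetric, then in a chart

$$J(x,x-z)=J(x-z,x)=J(x,x+z)+O(\sigma^{1-k}).$$

Its first moment is therefore $O(\sigma^2)$, and $|B_J(u,Q)|\le C\sigma^2\|u\|_{C^2}\|Q\|_{C^1}$. With (7) this gives the first part of (11). For the second, expand in normal coordinates at $x$. The odd terms integrate to zero and the quadratic terms give $\sigma^2G$.

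*Step 2. A Korn inequality.* Put

$$[u]^2=\|u\|_0^2+\sigma^{-k-2}\iint_{d\le\sigma}|\tilde u|^2.$$

Then $[u]\le C\|u\|_1$ and $[bu]\le C\|b\|_{C^1}[u]$. For a vector field $v$ let

$$S_v(x,y)=\langle v(x),\log_xy\rangle+\langle v(y),\log_yx\rangle,$$

where $\log_x=\exp_x^{-1}$. We claim that

$$\|u\|_0\le C\big(\ell[u]+\ell^{-1}\|u\|_{-1}\big)\qquad(\sigma\le\ell\le1),\tag{12}$$

$$\sigma^{-k-4}\iint|h'(d^2/\sigma^2)|\,S_v^2\ \ge\ c[v]^2-C\|v\|_0^2.\tag{13}$$

Let $\Omega\subset\mathbb R^k$ be a ball or annulus centred at $0$. For $b\in\mathbb C^k$,

$$\int_\Omega|e^{i\xi\cdot z}-1|^2\,|z\cdot b|^2\,dz\asymp\min(|\xi|^2,1)\,|b|^2.$$

Indeed, the integral is positive for $\xi,b\ne0$, behaves like $\int_\Omega(\xi\cdot z)^2|z\cdot b|^2$ near $\xi=0$, and tends to $2\int_\Omega|z\cdot b|^2$ at infinity. The same holds with $|b|^2$ in place of $|z\cdot b|^2$. By Plancherel's theorem, both

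$$\sigma^{-2}\!\int_\Omega\!\int|v(x+\sigma z)-v(x)|^2dx\,dz\quad\text{and}\quad\sigma^{-2}\!\int_\Omega\!\int|z\cdot(v(x+\sigma z)-v(x))|^2dx\,dz$$

are comparable to $\int\min(|\xi|^2,\sigma^{-2})|\hat v|^2$. Splitting the frequencies at $1/\ell$ and using a partition of unity gives (12).

For (13), note that $|h'|\ge c$ on some interval inside $(0,1)$. Work in a chart where the metric is within $\gamma$ of the Euclidean one. For small $\gamma$, the weight in (13) is at least $c$ whenever $(y-x)/\sigma$ lies in a fixed annulus, and

$$S_v=-(y-x)\cdot\tilde v+O\big((\gamma+\sigma)\sigma|\tilde v|+\sigma^2|v(x)|\big).$$

For small $\gamma$ and $\sigma$ the first error is absorbed, which proves (13) for fields supported in the chart. A partition of unity completes the proof, because $|S_{\chi v}|\le|S_v|+C\sigma^2|v(y)|$ for each of its members $\chi$.

*Step 3. The mean step.* By the implicit function theorem, the affine space $f(x)+(\operatorname{im}df_x)^\perp$ meets $M$ in exactly one point $A(x)$ near $\varphi(x)$. This point depends smoothly on $x$ and on the values of $\varphi,d\varphi,\nu,d\nu$ at $x$. The map $A$ is $C^1$-close to a member of $\mathcal K$, so it is a diffeomorphism onto $M$. Since $f(x)-A(x)$ is small and orthogonal to $\operatorname{im}df_x$,

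$$|f(y)-A(x)|^2-|f(x)-A(x)|^2=|\tilde f|^2+2\langle\tilde f,f(x)-A(x)\rangle\asymp d(x,y)^2.\tag{14}$$

Thus $x$ is the unique winner for the attractor $A(x)$. The mean increment in (1) is therefore $\varepsilon\sigma^kF(f)$, where

$$F(f)=K(AP_A)-fKP_A.$$

The map $f\mapsto(A,P_A)$ is Lipschitz from $H^m$ to $H^{m-2}$. By (9), $F$ is Lipschitz in $H^m$ with constant $C\sigma^{-2}$.

Now $A(x)=\varphi(x)$ if either $\nu(x)=0$ or $d\nu_x=0$. Hence $A-\varphi$ is a bilinear expression in $\nu$ and $d\nu$, with coefficients smooth in the variables above. It follows that

$$\|A-\varphi\|_{m-2}\le CD^2,\qquad\|P_A-P\|_{m-2}\le C\|A-\varphi\|_{m-1}\le CD^2/\sigma.$$

Write

$$F(f)=B-\nu KP+F_1,\qquad F_1=K((A-\varphi)P_A)+B(\varphi,P_A-P)-\nu K(P_A-P).$$

If $D\le\sigma$, then (9) and the product estimate give

$$\|F_1\|_{m-i}\le C\sigma^{i-2}D^2\qquad(i=0,1,2).\tag{15}$$

*Step 4. Dissipation.* Put $Y=1+\sum_{|\alpha|=m}[v_\alpha]$. We prove that

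$$dE(\varphi)(\Pi B)\le\sigma^2(C-cY^2).\tag{16}$$

For fixed $\sigma$ both sides are continuous in $H^m$, so we may take $\varphi$ smooth.

Call a function *regular* if it is a finite sum of terms $b$ or $bX^{\alpha'}\varphi$, with $|\alpha'|\le m$ and $\|b\|_{C^1}\le C$. A regular $Q$ satisfies $\|Q\|_0\le C$ and $[Q]\le CY$, because $\|n_\alpha\|_1\le C$. By the chain rule, the derivatives of $P$ of order at most $m-1$ are regular.

Fix $\alpha$ with $|\alpha|=m$, and write $v=v_\alpha$. Then $X^\alpha P-\operatorname{div}(Pv)$ is also regular. Indeed, by the formula for the derivative of a determinant, the terms of order $m+1$ in both expressions are $P\operatorname{tr}(\Lambda\,dX^\alpha\varphi)$.

For a symmetric kernel $J$, exchanging $x$ and $y$ gives

$$\langle\zeta,B_J(u,Q)\rangle=\tfrac12\iint J\,\tilde u\cdot\big(\zeta(x)\tilde Q-\tilde\zeta\,Q(x)\big).$$

The absolute value of this is bounded by each of

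$$C\sigma^2\|u\|_{C^1}\big(\|\zeta\|_0[Q]+[\zeta]\|Q\|_0\big),\qquad C\sigma^2\|u\|_1\|Q\|_{C^1}[\zeta].\tag{17}$$

Let $\zeta$ be regular, and expand a derivative of $B$ of order at most $m$ by (7). All the kernels which arise are symmetric. Every term in which neither $\varphi$ nor $P$ receives $m$ derivatives pairs with $\zeta$ to give $O(\sigma^2Y)$. To see this, use the first bound in (17) if $\varphi$ receives at most $q$ derivatives, and the second otherwise.

In $dE(\varphi)(\Pi B)$, the variation of $\Lambda$ contributes $O(\sigma^2)$, by (11). What remains is twice the sum over $\alpha$ of $\langle v,\Lambda X^\alpha(\Pi B)\rangle$. Terms in which $\Pi$ receives between $1$ and $q$ derivatives are $O(\sigma^2Y)$, by the last paragraph. Those in which it receives more are $O(\sigma^2)$, by (11). Since $\Lambda\Pi=\Lambda$, we are left with $\langle\zeta,X^\alpha B\rangle$, where $\zeta=\Lambda^Tv$.

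Two terms of its expansion are not yet estimated. In one we replace $X^\alpha\varphi$ by $d\varphi(v)$, using the second bound in (17). In the other we replace the $m$-th derivative of $P$ by $\operatorname{div}(Pv)$, using the first. Up to $O(\sigma^2Y)$, we obtain the pairing of $\zeta$ with

$$B(d\varphi(v),P)+B(\varphi,\operatorname{div}(Pv))=vB-B_{H^v}(\varphi,P).$$

This equality is (7), applied to the vector field $v$ itself. By (11), $\langle\zeta,vB\rangle=O(\sigma^2)$. Since $\nabla_xd^2=-2\log_xy$,

$$H^v=2\sigma^{-k-2}|h'(d^2/\sigma^2)|\,S_v,\qquad|H^v|\le C\sigma^{-k}\big(|\tilde v|/\sigma+|v(x)|\big).$$

Also $P(y)\Lambda(x)\tilde\varphi=\bar P\log_xy+O(\sigma^2)$, where $\bar P=(P(x)+P(y))/2$. Symmetrising in $x$ and $y$, we find

$$-\langle\zeta,B_{H^v}(\varphi,P)\rangle=-\sigma^{-k-2}\iint|h'(d^2/\sigma^2)|\,\bar P\,S_v^2+O(\sigma^2Y).$$

Apply (13), sum over $\alpha$, and absorb the terms linear in $Y$. This proves (16).

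*Step 5. Removing the noise.* Write (1) as $f_{r+1}=f_r+\varepsilon_rU_r$. If $\|f_r\|_m\le R$, then $\|U_r\|_m\le C\sigma_r^{-m}$. In that case put $\xi_r=\varepsilon_r(U_r-\mathbb E[U_r\mid a_0,\dots,a_{r-1}])$, and otherwise put $\xi_r=0$.

We use the following inequality of Pinelis [17, Theorem 3.5]. If a martingale in a separable Hilbert space starts at $0$ and has increments bounded by constants $b_r$, then its norm ever reaches $1$ with probability at most $2\exp(-1/(2\sum b_r^2))$. So, with the probability stated in the theorem, all partial sums of $\sum\xi_r\sigma_r^{-6}$ have $H^m$ norm at most $1$. We work on this event, and the rest of the proof is deterministic.

Summation by parts shows that $Z_r=\sum_{j\ge r}\xi_j$ converges and that $\|Z_r\|_m\le2\sigma_r^6$. Put $g(\tau_r)=f_r+Z_r$ and interpolate linearly. Let $\sigma(\tau)=\sigma_r$ on $[\tau_r,\tau_{r+1})$. From now on $\varphi,\nu,D$ refer to $g(\tau)$.

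Let $[0,\tau^*)$ be the maximal interval on which

$$\|g\|_m<R-1,\qquad\operatorname{dist}_{H^{m-1}}(g,\mathcal K)<\eta',\qquad D<c_1\sigma.\tag{18}$$

The constants $c_1\le1$ and $\eta'\le\min(\eta,\delta_0)/2$ are chosen below, and $\delta$ is chosen last. By (5), $D(0)\le C\delta\sigma_0$ and $\tau^*>0$.

For $\tau<\tau^*$ in $[\tau_r,\tau_{r+1})$ we have $f_r\in\mathcal U$, so $g'=F(f_r)$. Also $\|g-f_r\|_m\le C\sigma^6$, because $\varepsilon_r\le\sigma_r^{m+6}$. Hence $g'=F(g)+b$, with $\|b\|_m\le C\sigma^4$.

We have $d\pi(g)\nu=0$ and $d\pi(g)=\Pi+\Gamma$, where $\|\Gamma\|_j\le C\|\nu\|_j$ for $j=m-1,m$. Therefore

$$\varphi'=\Pi B+\omega,\qquad\nu'=-(KP)\nu+\omega^\perp,$$

where $\omega=\Gamma B+d\pi(g)(F_1+b)$ and $\omega^\perp=\Pi^\perp B+F_1+b-\omega$. By (10) and (11), the norms of $\Gamma B$ in $H^m$, $H^{m-1}$ and $L^2$ are $O(D)$, $O(\sigma D)$ and $O(\sigma^2D)$ respectively. Put $\lambda=\sigma^2+D^2/\sigma^2$, so that $2D\le\lambda$. Then (10) and (15) give

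$$\|\omega\|_m\le C\lambda,\qquad\|\omega\|_0\le C\sigma^2\lambda,\qquad\|\omega^\perp\|_{m-1}+\sigma\|\omega^\perp\|_m\le C(\sigma^2+D^2/\sigma).\tag{19}$$

*Step 6. The normal distance and the highest derivatives.* We have $KP\ge c$ and $\|KP\|_{m-1}+\sigma\|KP\|_m\le C$. Put $D_j=\sum_{|\alpha|=j}\|X^\alpha\nu\|_0$ for $j<m$, and define $D_m$ in the same way with an extra factor $\sigma$. The Leibniz rule and (19) give, between the jumps of $\sigma$,

$$D_j'\le-cD_j+C\sum_{i<j}D_i+C(\sigma^2+D^2/\sigma).$$

Choose first $\theta$ and then $c_1$ small. The sum $D_\theta=\sum\theta^jD_j$ is comparable to $D$ and satisfies $D_\theta'\le-4c_2D_\theta+C\sigma^2$ for some $c_2>0$. It does not increase at the jumps.

For small $\delta$, admissibility gives $\sigma(\tau')\le2\sigma(\tau)e^{c_2(\tau-\tau')}$ whenever $\tau'\le\tau$. Integrating, we obtain

$$D\le C\sigma(\sigma+\delta e^{-c_2\tau}),\qquad\lambda\le C(\sigma^2+\delta^2e^{-2c_2\tau}).\tag{20}$$

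Since $|dE(\varphi)(\omega)|\le C\|\omega\|_m$, it follows from (16) that

$$E'\le\sigma^2(C-cY^2)+C\delta^2e^{-2c_2\tau}.$$

Choose $Y_0$ so that the first term is negative for $Y>Y_0$. Suppose $Y\le Y_0$, and let $\psi\in\mathcal K$ be within $\eta'$ of $g$. Applying (12) to the $m$-th derivatives of $\varphi-\psi$ gives

$$\|\varphi-\psi\|_m\le C(\ell Y_0+\eta'/\ell).$$

Choose first $\ell$ and then $\eta'$ so that the right side is at most $1$, and require $\delta\le\min(\ell,\eta')$. Then $Y\le Y_0$ implies $E\le E_0$.

Thus $E'\le C\delta^2e^{-2c_2\tau}$ whenever $E>E_0$. Since $E\le E_0$ initially, we have $E\le E_0+1$ throughout, for small $\delta$. Hence

$$\|g\|_m\le R-3+D/\sigma\le R-2.\tag{21}$$

*Step 7. Following the flow.* Change time by $dt=\sigma^2d\tau$, so that $\tau_r$ becomes $t_r$. By (11), (19) and (20),

$$\|\partial_t\varphi-G(\varphi)\|_0\le C\lambda\le C\delta^2.\tag{22}$$

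As long as $\varphi$ is within $\delta_0$ of $\psi(t)$, write $\varphi(x)=\psi(t)(\exp_xu(x))$. Then $\|u\|_m\le C$ and $\|u\|_0\asymp\|\varphi-\psi(t)\|_0$. In this coordinate the right side of (2) is a smooth function of $t$ and the 2-jet of $u$, and it vanishes at $u=0$. Its difference from the linearisation $Lu$ has $L^2$ norm at most

$$C\|u\|_{C^2}\|u\|_2\le C\|u\|_{\lfloor k/2\rfloor+3}\|u\|_2\le C\|u\|_0^{3/2}.$$

The last inequality is interpolation between $L^2$ and $H^m$, using $\lfloor k/2\rfloor+5\le m/2$. Hence

$$\tfrac12\,\partial_t\|u\|_0^2\le\langle Lu,u\rangle+C\|u\|_0^{5/2}+C\lambda\|u\|_0.\tag{23}$$

By (3) and integration by parts, $\langle Lu,u\rangle\le C\|u\|_0^2$. On any fixed interval $0\le t\le T_1$, Gronwall's inequality and interpolation give

$$\|\varphi-\psi(t)\|_{m-1}\le C(T_1)\,\delta^{1/m}\le\eta'/4\tag{24}$$

for small $\delta$. By continuity the coordinate $u$ remains available. In case (I) we take $T_1=T$.

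In case (II), put

$$y^2=\min_{\psi\in\mathcal A}\int d\big(\psi^{-1}\varphi(x),x\big)^2dx.$$

Then $y$ is locally Lipschitz in $t$ and comparable to the $L^2$ distance from $\varphi$ to $\mathcal A$. If $y\le\eta_1$, with $\eta_1$ small, interpolation puts $\varphi$ within $\eta'/4$ of a minimising $\psi$ in $H^{m-1}$. In the coordinate about this $\psi$ we have $y=\|u\|_0$. Varying $\psi$ along the flow of a Killing field $Z$ shows that $\langle u,Z\rangle=0$.

Apply (23) with this $\psi$ held fixed. By stability, after decreasing $\eta_1$,

$$\partial_ty\le-cy+C\lambda\quad\text{almost everywhere, while }y\le\eta_1.\tag{25}$$

Choose first $T_1$ large and then $\delta$ small. By (24), $y\le\eta_1/2$ at time $T_1$, if that time is reached. By (25), $y\le\eta_1/2+C\delta^2<\eta_1$ afterwards.

In both cases, then, $g$ stays within $\eta'/2$ of $\mathcal K$. Together with (20) and (21), this improves all three bounds in (18). The curve $g$ is continuous, and $D/\sigma\le C\delta$ at most doubles at a jump. So $\tau^*=\infty$. In particular, every $f_r$ lies in $\mathcal U$ and is an embedding.

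*Step 8. Convergence.* We have $\|f_r-\varphi(\tau_r)\|_{m-1}\le2\sigma_r\to0$, so it suffices to consider $\varphi$. Since $\varphi$ is bounded in $H^m$, convergence in any lower Sobolev norm implies convergence in $H^{m-1}$.

In case (I), (22) bounds $\|\partial_t\varphi\|_0$ on a finite interval, so $\varphi$ converges. The limit takes values in $M$ and lies within $\delta_0$ of $\mathcal K$, so it is a diffeomorphism onto $M$. The bound by $\eta$ follows from (24).

In case (II), $\lambda\to0$ and $t\to\infty$, so (25) gives $y\to0$. If $\mathcal A$ is finite, continuity forces convergence to one of its points. If $\sum\varepsilon_r\sigma_r^{k+4}<\infty$, then $\int\lambda\,dt<\infty$ by (20), and so $\int y\,dt<\infty$ by (25). The expansion in Step 7 gives $\|G(\varphi)\|_{-2}\le Cy$. By (22), $\partial_t\varphi$ is then integrable in $H^{-2}$, and $\varphi$ converges to a point of $\mathcal A$. ∎

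**Corollary.** *(a) For any smooth positive density, any smooth diffeomorphism $\psi(0):N\to M$ and any prescribed probability less than one, there are $\delta>0$ and a schedule (4) such that every start satisfying (5) converges, with at least that probability, to a diffeomorphism onto $M$.*

*(b) If $\rho$ is constant, every diffeomorphism $\psi_*$ with $\nabla d\psi_*=0$ is stable. In particular, if $\psi_*$ is an isometry, case (II) applies with $\psi(t)\equiv\psi_*$ and the schedules (4) with $p\ge k+2$ and $r_0$ large, and the limit it provides is an isometry onto $M$.*

**Proof.** Part (a) follows from short-time existence and case (I).

For (b), $P_{\psi_*}$ is a constant $P$ and the tension field $\Pi\Delta\psi_*$ vanishes, so $G(\psi_*)=0$. The map $\psi_*$ identifies the connections of $N$ and $M$, and hence their curvature operators. The first variation of the tension field [18] is therefore $d\psi_*(\Delta u+\operatorname{Ric}u)$, where $\Delta=-\nabla^*\nabla$. The first variation of $P_\psi$ is $P\operatorname{div}u$. Thus

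$$Lu=\kappa P(\Delta u+\operatorname{Ric}u+2\nabla\operatorname{div}u).$$

Yano's formula [19] states that $\int\operatorname{Ric}(u,u)=\int\big((\operatorname{div}u)^2-\operatorname{tr}(\nabla u\circ\nabla u)\big)$. It gives

$$\langle Lu,u\rangle=-\kappa P\int\big(2|\operatorname{sym}\nabla u|^2+(\operatorname{div}u)^2\big).$$

So $L$ is elliptic, self-adjoint and non-positive, and its kernel consists exactly of the Killing fields. Its spectrum is discrete, which gives stability. ∎

**Remark.** In case (II) the start may be far from the stable map. Let $N$ be the cube with opposite faces identified, and let $M$ be an isometric copy of this torus with uniform density. Take

$$\psi_i(0,x)=x_i+b_i(x_1,\dots,x_{i-1}),$$

with arbitrary smooth periodic $b_i$. Such maps have Jacobian $1$, so (2) reduces to the heat equation for the $b_i$, and $\psi(t)$ tends to a translation. With a suitable schedule, the algorithm therefore undoes arbitrarily large shears.

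**Remark.** There is also a statement with probability one, for an arbitrary initial state. Take a schedule as in case (II). Almost surely, if (5) holds with $(f_r,\sigma_r)$ in place of $(f_0,\sigma_0)$ for infinitely many $r$, then the limiting conclusions of case (II) hold. Indeed, the tails of the schedule are admissible and their sums $\Theta$ tend to zero. The conditional probability of these conclusions thus tends to one along such $r$, and Lévy's zero–one law applies.

**Remark.** The winner may be sought in a finite $\sigma_r^{m+k+5}$-dense subset of $N$. By (14), this moves it by $O(\sigma_r^{m+k+5})$. That changes $F$ by $O(\sigma_r^4)$ in $H^m$, which is absorbed by the term $b$ in Step 5.

On a fixed finite subset, (1) is the ordinary Kohonen algorithm. We may switch to exact winners once $\sigma_r^{m+k+5}$ falls below the mesh, and apply the theorem to the resulting process. It follows that until that time, with the stated probability, the finite grid is the restriction of an embedding, and in case (I) it follows the flow.

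## 4. Summary and conclusions

We have studied Kohonen's rule on a continuous grid with neighbourhoods shrinking to zero. Convergence alone does not guarantee an immersion. For a closed grid started near a parametrisation, under the schedules of the theorem, we have proved that with high probability the process converges to a diffeomorphism onto the manifold. The limit is located by the flow (2). For uniform data, isometries are stable on every closed manifold.

Three questions remain. The first is how a disordered state reaches the region (5). The second is the treatment of a cube with free edges, where boundary layers appear. The third is the long-time behaviour of (2) for general densities and initial maps. We have also made no attempt to optimise the powers of $\sigma_r$ in the hypotheses.
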